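# Type Classes in Isabelle/ZF: Logical Strength and Decision Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Isabelle's metalogic, as formalized by Nipkow and Roßkopf, a theory consists of axioms and a signature, and the signature assigns types to type classes. We fix the axioms of Isabelle/ZF and let the finite signature vary. The provable first-order sentences are always exactly those of ZF with n tiers of impredicative collections above the sets, for a rank n ≤ ω that can be computed from the signature in polynomial space. Every rank occurs, and finite ranks can be exponential in the number of classes. If ZF is consistent, deciding conservativity over ZF is PSPACE-complete.

## 1 Introduction

A proof checker certifies that a formula follows from a theory. What this is worth depends on the strength of the theory. Nipkow and Roßkopf [11,15] formalized Isabelle's metalogic 𝓜, including its type classes, and verified a checker for it. Their theories consist of axioms and a signature. The signature determines which types belong to which classes, and it only has to pass a wellformedness check. They remark that classes serve to keep object-level quantifiers away from meta-level propositions. This suggests a question: *if the axioms stay the same, how much logical strength can the signature supply?*

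We answer it for Isabelle/ZF, one of the logics on which their checker was run. Its equality and quantifier axioms apply to every type of class `term`, and this class is meant to contain the type i of sets. We allow arbitrary further classes, type constructors and instance declarations, but no further axioms.

The first contribution is a complete classification. Let ZFₙ be ZF with n tiers of collections above the sets, so that ZF₀ is ZF and ZF₁ is Kelley–Morse set theory without choice. We assign to each signature a *rank* n ≤ ω and prove that the resulting theory has exactly the first-order theorems of ZFₙ (Theorem 1). Nothing in between occurs, and nothing beyond ZF_ω.

The rank differs from the usual order of types. Putting i → o into `term`, where o is the type of formulas, proves the consistency of ZF. Putting (i → prop) → i into `term` need not add anything. Even object-level quantifiers over prop itself add no first-order theorems, provided that one axiom, equality reflection, is not used at that type. If it is used, we obtain all of ZF_ω.

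The second contribution is an algorithm that computes the rank in polynomial space, with matching lower bounds (Theorems 2 and 3). Having rank 0 is PSPACE-complete, and the largest finite rank attainable with c classes is 2^Θ(c). If only types without type variables are counted, having rank 0 is EXPTIME-complete (Theorem 4).

All results concern the calculus of [11], not Isabelle's implementation. The proofs have not been machine-checked.

### 1.1 Related Work

Paulson [12] proved by normalization that 𝓜 represents intuitionistic first-order logic faithfully. His argument sets the equality rules aside and predates type classes. He later argued informally that Isabelle/ZF is faithful to ZF, and noted that the axioms added for rewriting had not been considered [13]. This is the closest earlier work. It concerns one signature, which has rank 0. It is well known that admitting function types into `term` makes the logic higher-order (cf. [14]). We know of no earlier determination of the strength of arbitrary signatures.

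Wenzel [18] explains type classes as predicates on types. Kunčar and Popescu [6] prove conservativity of definitions in Isabelle/HOL, where the quantifiers are higher-order from the start. Andrews [1] constructs Henkin models without descriptions, and Brown [4] separates fragments of Church's type theory by the logical constants they contain.

Our models adapt two known ideas. One is to interpret a framework in presheaves over the object language, as is done for higher-order abstract syntax [5] and two-level type theory [2]. The other is the description of concrete presheaves as sets with "plots" [3]. Retractions between finite types are a standard tool in higher-order computability [8]. The connection between type classes and tree automata is due to Seidl [16].

## 2 Preliminaries

We recall 𝓜 from [11], using named variables instead of De Bruijn indices.

A *sort* is a set of classes. Types are built from type variables, each of which carries a sort, by type constructors. These include → (named `fun`) and prop. A signature contains a subclass order and *type constructor signatures* κ :: (S₁,…,Sₖ) c, at most one for each constructor κ and class c. We write κ :: c if k = 0. Class membership is defined as follows:

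- A variable carrying S has class c if some member of S is a subclass of c.
- The type (T₁,…,Tₖ) κ has class c if there is a signature κ :: (S₁,…,Sₖ) c such that each Tⱼ has sort Sⱼ.
- A type has sort S if it has every class in S.

All signatures in this paper are finite and all types are wellformed. Note that every sort is inhabited by a type variable.

The connectives are ⟹, ⋀ and ≡. The rules are assumption, introduction and elimination for ⟹ and ⋀, β, η, and two further rules. The *axiom rule* yields every sort-respecting type instance of an axiom. The *class rule* yields a proposition encoding "T has class c" whenever T has class c.

Every theory contains the *equality axioms*. They say that ≡ is an equivalence relation, that it is a congruence for application and abstraction, and that on prop it is logical equivalence. We freely use the usual derived rules: weakening, instantiation of free variables, replacement of equals, and extensionality of functions.

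## 3 Set Theories

### 3.1 Isabelle/ZF

Isabelle/ZF [13,14] has a class `term`, base types i and o, and the declaration i :: `term`. A constant of type o → prop turns a formula p into a proposition ⌊p⌋. There are the propositional connectives on o and the following constants, where α is a variable of sort {`term`}:

> = :: α → α → o  ∀, ∃ :: (α → o) → o  ∈ :: i → i → o
>
> 0, Inf :: i  Pow, ⋃ :: i → i  Repl :: i → (i → i → o) → i

Defined symbols such as ⟷ and ⊆ are treated as abbreviations. The axioms fall into four groups.

**(Prop)** The natural deduction rules of classical propositional logic for o, for example (⌊p⌋ ⟹ ⌊q⌋) ⟹ ⌊p ⟶ q⌋, together with ⌊p ⟷ q⌋ ⟹ p ≡ q.

**(Quant)** The rules for equality and the quantifiers at type α:

> ⌊x = x⌋    ⌊x = y⌋ ⟹ ⌊P x⌋ ⟹ ⌊P y⌋
>
> (⋀x. ⌊P x⌋) ⟹ ⌊∀x. P x⌋    ⌊∀x. P x⌋ ⟹ ⌊P x⌋
>
> ⌊P x⌋ ⟹ ⌊∃x. P x⌋    ⌊∃x. P x⌋ ⟹ (⋀x. ⌊P x⌋ ⟹ ⌊q⌋) ⟹ ⌊q⌋

**(Reflect)** Equality reflection at type α: ⌊x = y⌋ ⟹ x ≡ y.

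**(Set)** The statement that Inf contains 0 and is closed under successor, and

> ⌊A = B ⟷ A ⊆ B ∧ B ⊆ A⌋    ⌊A ∈ Pow B ⟷ A ⊆ B⌋
>
> ⌊A ∈ ⋃C ⟷ (∃B∈C. A ∈ B)⌋    ⌊A = 0 ∨ (∃x∈A. ∀y∈x. y ∉ A)⌋
>
> ⌊∀x∈A. ∀y z. P x y ∧ P x z ⟶ y = z⌋ ⟹ ⌊b ∈ Repl A P ⟷ (∃x∈A. P x b)⌋

A *ZF theory* is a wellformed theory Θ whose signature contains the above material and whose axioms are exactly these and the equality axioms. The rest of the signature is arbitrary. We write Term(Θ) for the set of types of class `term`.

A *first-order sentence* is a sentence in ∈ and = whose variables all have type i. We call Θ *conservative* if it proves ⌊φ⌋ for such a sentence only when ZF proves φ.

### 3.2 Higher-Order ZF

For n ≤ ω, the many-sorted first-order theory ZFₙ has variables of *tier* k for each natural number k ≤ n. It has equality on each tier, ∈ on tier 0, and a membership relation ε between consecutive tiers. Its axioms are:

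- ZF on tier 0, with Replacement for all formulas of the language, in the form shown above (which implies Separation);
- extensionality on every tier above 0;
- comprehension, ∃X. ∀x. x ε X ⟷ ψ, for every formula ψ in which X is not free.

It is a classical fact that ZFₙ₊₁ proves Con(ZFₙ) for finite n. Satisfaction for tiers 0,…,n is definable using tier n+1, and the schemes of ZFₙ₊₁ show that all axioms of ZFₙ are satisfied. This is Tarski's method [17]; see [10] for n = 0. We use the fact only to tell the theories ZFₙ apart.

## 4 Levels and Ranks

The *level* of a type is an element of {−2, −1, 0, 1, …, ω}. We put

> ℓ(o) = −1, ℓ(i) = 0, ℓ(prop) = ω.

All other non-function types, including type variables, have level −2. For function types,

> ℓ(U → V) = max(ℓ(U) + 1, ℓ(V)) if 0 ≤ ℓ(U) < ω and ℓ(V) ≥ −1,
>
> ℓ(U → V) = ℓ(V) otherwise.

In particular, arguments of level ω are ignored.

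| Level | Examples |
|---|---|
| −1 | o → o, prop → o |
| 0 | o → i, (i → prop) → i |
| 1 | i → o, i → i → i |
| 2 | (i → o) → i |
| ω | prop, i → prop |

It pays to keep track of the two groups of polymorphic axioms separately. Let i ∈ E ⊆ K ⊆ Term(Θ). A *(K,E)-derivation* is a derivation in Θ that uses (Quant) only at types in K and (Reflect) only at types in E. The equality axioms of 𝓜 are unrestricted. We define

> rank(K,E) = sup ({ℓ(T) | T ∈ K, ℓ(T) < ω} ∪ {ℓ(T) | T ∈ E}),
>
> rank(Θ) = rank(Term(Θ), Term(Θ)) = sup {ℓ(T) | T ∈ Term(Θ)}.

Ranks lie in {0, 1, …, ω}. This is the main result:

**Theorem 1.** *Let Θ be a ZF theory, i ∈ E ⊆ K ⊆ Term(Θ), and n = rank(K,E). For every first-order sentence φ, there is a (K,E)-derivation of ⌊φ⌋ without hypotheses iff ZFₙ proves φ. In particular, Θ has the same first-order theorems as ZFₙ for n = rank(Θ).*

The two directions are proved in Sections 5 and 6. Gödel's second incompleteness theorem and the fact from Section 3.2 give:

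**Corollary 1.** *If ZF is consistent, a ZF theory is conservative iff it has rank 0. If ZF_ω is consistent, two ZF theories have the same first-order theorems iff they have the same rank.*

Here are some examples, where c and m are new classes.

| Declarations added to Isabelle/ZF | Rank |
|---|---|
| none | 0 |
| prop :: m, `fun` :: (∅,{m}) m, `fun` :: ({m},{`term`}) `term` | 0 |
| i :: c, `fun` :: ({c},{`term`}) `term` | 1 |
| `fun` :: ({`term`},{`term`}) `term` | ω |
| prop :: `term` | ω |

In the last example, rank(K,E) drops to 0 when prop is removed from E.

Harmless types cannot always be combined. Both (i → prop) → i and (o → o) → i have level 0. But `fun` has at most one signature per class, so any sort containing i → prop and o → o also contains i → o. A theory that puts both types into `term` therefore puts (i → o) → i into `term` as well, and has rank at least 2.

## 5 Retractions

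We fix Θ, K, E and n as in Theorem 1 and interpret ZFₙ by (K,E)-derivations. We write A ⊣⊢ B if both A ⟹ B and B ⟹ A have such derivations. The difficulty is that K need not be closed under taking components: we may have a quantifier for a large type and none for its arguments.

We write U ◁ V if there are terms s :: U → V and r :: V → U such that r (s x) ≡ x is derivable for a fresh variable x. The terms may contain free variables as parameters. These are kept distinct from all other variables.

The *pure types* are I₋₁ = o, I₀ = i, Iₖ₊₁ = Iₖ → o for k ≥ 0, and I_ω = prop.

**Lemma 1.** *The relation ◁ is reflexive and transitive. Moreover:*

1. *V ◁ (U → V).*
2. *If U ◁ U′ and V ◁ V′, then (U → V) ◁ (U′ → V′).*
3. *I₋₁ ◁ I₀ ◁ I₁ ◁ I₂ ◁ ⋯.*

*Proof.* Reflexivity and transitivity follow by taking identities and composites. For (1), take s v = λu. v and r f = f z with a parameter z :: U. For (2), take s f = s_V ∘ f ∘ r_U and r g = r_V ∘ g ∘ s_U.

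For (3) we use Paulson's construction of descriptions [13]. Let set P = Repl (Pow 0) (λx y. P y). Since 0 ∈ Pow 0, Replacement gives y ∈ set P ⟷ P y whenever P holds of at most one set.

For o ◁ i, take s p = set (λy. y = 0 ∧ p) and r x = (0 ∈ x). Then ⌊r (s p) ⟷ p⌋ is derivable, and the last axiom of (Prop) applies.

For i ◁ (i → o), take s x = (λy. y = x) and r P = ⋃(set P). Then ⌊r (s x) = x⌋ is derivable, and (Reflect) at i applies. Both derivations use (Quant) only at i.

Finally, Iₖ ◁ Iₖ₊₁ implies Iₖ₊₁ ◁ Iₖ₊₂ for k ≥ 0 by (2). ∎

**Lemma 2.** *If ℓ(T) = k ≥ −1, then Iₖ ◁ T.*

*Proof.* By induction on T. The cases o, i and prop are trivial. Let T = U → V. If k = ℓ(V), then Iₖ ◁ V ◁ T. Otherwise k = ℓ(U) + 1, with 0 ≤ ℓ(U) < ω and −1 ≤ ℓ(V) < ω. The induction hypothesis and Lemma 1(3) give Iₖ₋₁ ◁ U and o ◁ V. Now apply Lemma 1(2). ∎

A *quantifier* for U is a term all_U :: (U → o) → o such that, for a fresh variable P,

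> ⌊all_U P⌋ ⊣⊢ ⋀x. ⌊P x⌋.

**Lemma 3.** *For every natural number k ≤ n, the type Iₖ has a quantifier.*

*Proof.* Every type in K has the quantifier ∀. If U ◁ V via s and r, and V has a quantifier, then so does U: put all_U P = all_V (λy. P (r y)). Indeed ⋀y. ⌊P (r y)⌋ ⊣⊢ ⋀x. ⌊P x⌋, by instantiating y with s x and x with r y, respectively.

If K contains a type T with k ≤ ℓ(T) < ω, then Iₖ ◁ T by Lemmas 1 and 2, and we are done.

Otherwise, by the definition of n, the set E contains a type T of level ω. Then prop ◁ T via some s and r. Let ⊤ be ⋀A. A ⟹ A, and define

> reify A = (s A = s ⊤), a term of type o.

From ⌊reify A⌋ we obtain s A ≡ s ⊤ by (Reflect), hence A ≡ ⊤ by applying r, hence A. Conversely, A yields A ≡ ⊤, and ⌊reify A⌋ follows by reflexivity of =. Thus every type U has the quantifier all_U P = reify (⋀x. ⌊P x⌋). ∎

*Proof of Theorem 1, "if".* We translate formulas of ZFₙ into terms of type o. Variables of tier k receive type Iₖ. The connectives and all symbols of tier 0 are unchanged, and x ε X becomes X x. On higher tiers, the universal quantifier becomes the quantifier from Lemma 3 and the existential quantifier becomes its dual. Equality on tier k+1 becomes

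> (X ≈ Y) = all_{Iₖ} (λx. X x ⟷ Y x).

By (Prop) and extensionality of functions,

> ⌊X ≈ Y⌋ ⊣⊢ ⋀x. X x ≡ Y x ⊣⊢ X ≡ Y.

Hence ≈ obeys reflexivity and substitution. The introduction and elimination rules for the quantifiers follow from those for ⋀ and classical propositional logic. So the translation preserves classical many-sorted deduction.

Extensionality on higher tiers holds by the definition of ≈. Comprehension for ψ is witnessed by λx. ψ′, where ψ′ is the translation of ψ. Replacement for ψ is witnessed by Repl A (λx y. ψ′). The other axioms of ZF follow from (Set). First-order sentences are their own translations, which proves the claim. ∎

## 6 Models

For the converse we fix a countable model N of ZFₙ, with tiers Nₖ, and extend it to a model of 𝓜. For finite n, the meta-quantifier must be available at all types without making new properties available to Replacement. We shall give both o and prop two elements, but admit only constant functions from prop to o.

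### 6.1 Spaces

A *definable set* is a nonempty subset of a finite product of tiers that is definable in N with parameters. A map between definable sets is *definable* if its graph is. We fix a two-element set **2** = {0,1} ⊆ N₀.

A *space* is a nonempty set X together with a collection of maps D → X, called *plots*, for each definable set D. We require that constant maps are plots, and that p ∘ g is a plot whenever p is a plot and g is definable. An isomorphism is a bijection that preserves and reflects plots.

A definable set is regarded as a space whose plots are the definable maps. At the other extreme, a space is *chaotic* if every map D → X is a plot.

A function F : X₁ × ⋯ × Xₘ → Y is *admissible* if d ↦ F(p₁ d, …, pₘ d) is a plot whenever the pⱼ : D → Xⱼ are plots. For m = 0 this is just a point of Y.

The space [X,Y] consists of the admissible functions X → Y. A map p : D → [X,Y] is a plot if

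> d′ ↦ p (g d′) (q d′) is a plot of Y, for all definable g : D′ → D and all plots q : D′ → X.

This set contains the constant functions, and the two requirements on plots are immediate.

**Lemma 4.** *Application [X,Y] × X → Y is admissible. If F : X₁ × ⋯ × Xₘ × X → Y is admissible, then F′(x₁,…,xₘ) = F(x₁,…,xₘ, ·) is an admissible function into [X,Y].*

*Proof.* For application, take g to be the identity. Using constant plots in the first m arguments of F shows that F′ takes values in [X,Y]. Using the plots p₁ ∘ g, …, pₘ ∘ g, q shows that F′ is admissible. ∎

**Lemma 5.**

1. *If Y is chaotic, so is [X,Y]. If Y has one point, so does [X,Y].*
2. *If X is chaotic and Y is a definable set, then [X,Y] contains only constant functions and is isomorphic to Y.*
3. *If X and Y are definable sets, then [X,Y] consists of the definable maps. A map p : D → [X,Y] is a plot iff (d,x) ↦ p d x is definable.*
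4. *Let C, X, Y be definable sets and ev : C × X → Y a definable map. If c ↦ ev(c, ·) is a bijection from C onto [X,Y], then it is an isomorphism.*

*Proof.* Claim (1) is immediate.

For (2), note that N₀ is infinite and has only countably many definable subsets. Choose an undefinable A ⊆ N₀. Suppose f is admissible and f a ≠ f b. The map q : N₀ → X with value a on A and b elsewhere is a plot. Hence f ∘ q is definable, and so is A = {d | f (q d) = f a}, a contradiction. Finally, by the definition of plots in [X,Y], a map d ↦ (λx. h d) is a plot iff h is.

For (3), the identity of X is a plot, so admissible maps are definable. Taking g and q to be the two projections of D × X shows that (d,x) ↦ p d x is definable for every plot p. Both converses hold because definable maps are closed under pairing and composition.

For (4), by (3) we must show that h : D → C is definable iff H(d,x) = ev(h d, x) is. One direction is clear. For the other, h d is the unique c ∈ C such that ev(c,x) = H(d,x) for all x ∈ X. ∎

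### 6.2 Types

Types denote spaces:

> ⟦i⟧ = N₀, ⟦o⟧ = **2**, ⟦U → V⟧ = [⟦U⟧, ⟦V⟧].

If n < ω, then ⟦prop⟧ is the *chaotic* space on {0,1}. If n = ω, it is the definable set **2**. All other types, including type variables, denote a one-point space. Such a space is both chaotic and isomorphic to a definable set.

**Lemma 6.** *Assume that n < ω or that prop does not occur in T.*

1. *If ℓ(T) = −2, then ⟦T⟧ has one point. If ℓ(T) = ω, then ⟦T⟧ is chaotic.*
2. *If ℓ(T) = −1, then ⟦T⟧ is isomorphic to a finite definable set.*
3. *If ℓ(T) is a natural number k ≤ n, then ⟦T⟧ is isomorphic to a definable subset of Nₖ.*

*Proof.* We use definable injections Nⱼ → Nⱼ₊₁ and definable pairing functions ⟨·,·⟩ : Nⱼ × Nⱼ → Nⱼ (see the Appendix). A definable injection is an isomorphism onto its image, and every finite definable set is isomorphic to a subset of N₀.

The proof is by induction on T. Only T = U → V needs an argument. If ℓ(T) is −2 or ω, then ℓ(V) = ℓ(T) and Lemma 5(1) applies.

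Now let k = ℓ(T) be finite with −1 ≤ k ≤ n. Then −1 ≤ ℓ(V) ≤ k. We may therefore replace ⟦V⟧ by a definable set Y that is finite if k = −1 and contained in Nₖ otherwise. There are three cases.

*Case ℓ(U) ∈ {−2, ω}.* Then ⟦U⟧ is chaotic, and ⟦T⟧ ≅ Y by Lemma 5(2).

*Case ℓ(U) = −1.* Replace ⟦U⟧ by a definable set with m elements. Every map from it to Y is definable, so ⟦T⟧ ≅ Yᵐ by Lemma 5(4). This set is finite if k = −1, and otherwise embeds into Nₖ by pairing.

*Case 0 ≤ ℓ(U) < ω.* Then ℓ(U) ≤ k − 1, and we may replace ⟦U⟧ by a definable X ⊆ Nₖ₋₁. For c ∈ Nₖ and x ∈ X, let ev(c,x) be the element {z | ⟨x,z⟩ ε c} of Nₖ. Let C consist of those c ∈ Nₖ such that every member of c is a pair with first component in X, and ev(c,x) ∈ Y for all x ∈ X.

Every definable f : X → Y equals ev(c, ·) for c = {⟨x,z⟩ | x ∈ X, z ε f x}. This c exists by comprehension, lies in C, and is unique in C by extensionality. Lemma 5(4) gives ⟦T⟧ ≅ C. ∎

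Call a type *small* if it denotes a space isomorphic to a definable set. If n < ω, all types of level at most n are small. If n = ω, all types are small, because replacing prop by o does not change the denotation and produces a type of level below ω.

### 6.3 Terms and Rules

A constant at type T must denote a point of ⟦T⟧. By Lemma 4 it suffices to give an admissible function of all its arguments. We read 1 as true.

**Set constants and connectives.** The propositional connectives, ∈, 0, Pow and ⋃ receive their meaning in N, and Inf denotes the ω of N. These are definable and hence admissible.

For Repl, note that a plot p : D → ⟦i → i → o⟧ yields a definable map (d,x,y) ↦ p d x y. This follows by applying the definition of plots twice, with projections for g and q. In particular, each point P of this space is a definable relation. Let Repl A P be the image of A under P if P is single-valued on A, and the empty set otherwise. The image exists by Replacement in N. For plots a and p, this description defines d ↦ Repl (a d) (p d) in N. Hence Repl is admissible.

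**Equality and quantifiers at small types.** The constants =, ∀ and ∃ denote identity and the two quantifiers over ⟦T⟧. To check admissibility we may take ⟦T⟧ to be a definable set. For plots p, q of ⟦T⟧, the condition p d = q d is definable. For a plot p of [⟦T⟧, **2**], the conditions ∀x. p d x = 1 and ∃x. p d x = 1 are definable by Lemma 5(3).

**Equality and quantifiers at types of level ω, if n < ω.** Here ⟦T⟧ is chaotic, so by Lemma 5(2) every predicate in ⟦T → o⟧ is constant. Both ∀ and ∃ denote evaluation at a fixed point of ⟦T⟧. This is admissible, and on constant predicates it agrees with the true quantifiers. The constant = denotes the relation that always holds.

**Meta-level constants.** The constant ⌊·⌋ denotes the identity on {0,1}. The constants ⟹, ⋀ and ≡ denote implication, universal quantification and identity, at all types. If n < ω, these functions are admissible because ⟦prop⟧ is chaotic. If n = ω, they are admissible by the argument for small types. The constant encoding "T has class c" denotes the constant function whose value is the truth value of that statement.

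All remaining constants and instances of constants denote arbitrary points.

By induction, every well-typed term denotes an admissible function of its free variables. Variables are projections, and Lemma 4 handles application and abstraction. We thus have an ordinary Henkin structure: types are nonempty sets, function types are sets of functions, and application and abstraction have their usual meaning.

**Lemma 7.** *The conclusion of a (K,E)-derivation is true under every valuation that makes its hypotheses of type prop true.*

*Proof.* By induction on the derivation. There are two truth values, and ⟹, ⋀ and ≡ have their standard meaning. Hence the logical rules, β, η and the equality axioms are valid. The class rule is valid by construction. So are (Prop) and (Set).

A type in E is small: either n = ω, or the type has level at most n. At small types = is identity, so (Reflect) holds.

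A type in K is small, or else n < ω and the type has level ω. In both cases ∀ and ∃ agree with the true quantifiers and = is reflexive. It remains to check ⌊x = y⌋ ⟹ ⌊P x⌋ ⟹ ⌊P y⌋. In the first case it holds because = is identity, and in the second because P is constant. ∎

*Proof of Theorem 1, "only if".* For a first-order sentence φ, the proposition ⌊φ⌋ is true in our structure iff N satisfies φ. If ⌊φ⌋ has a (K,E)-derivation, then by Lemma 7 φ holds in every countable model of ZFₙ. By the completeness theorem, ZFₙ proves φ. ∎

Since prop is two-valued in these models, Theorem 1 remains true if Peirce's law is added to 𝓜.

## 7 Computing the Rank

### 7.1 The Algorithm

Every type has the form U₁ → ⋯ → Uₘ → B, where B is not a function type. We call B its *target* and the Uⱼ its *arguments*. Its level is ω if B = prop, and −2 if B is none of prop, i, o. Otherwise it is the maximum of ℓ(B) and the numbers ℓ(Uⱼ) + 1 with 0 ≤ ℓ(Uⱼ) < ω.

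A *chain* of length k in T is a sequence T = T₀, …, Tₖ such that each Tⱼ₊₁ is an argument of Tⱼ, every Tⱼ has target i or o, and Tₖ has target i. Induction on T, using the description just given, shows:

> (∗) T has a chain iff 0 ≤ ℓ(T) < ω, and then ℓ(T) is the length of its longest chain.

Let S be a sort such that each c ∈ S has a signature `fun` :: (A_c, B_c) c. We put arg(S) = ⋃_{c∈S} A_c and res(S) = ⋃_{c∈S} B_c. For other sorts both are undefined. Then U → V has sort S iff both are defined, U has sort arg(S), and V has sort res(S).

We say that S *reaches* a base type B if B has sort resʲ(S) for some j ≥ 0. This holds iff some type of sort S has target B, because the arguments can be chosen to be type variables. We define a graph on sorts:

> S ⇝ S′ iff for some j ≥ 0, S′ = arg(resʲ(S)) and resʲ⁺¹(S) reaches i or o.

**Lemma 8.** *Some type of sort S has a chain of length k iff there is a path of k edges from S to a sort that reaches i.*

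*Proof.* By induction on k. The case k = 0 was just observed.

Suppose a chain of length k+1 in a type of sort S continues with the argument Uⱼ₊₁. That argument has sort arg(resʲ(S)) and a chain of length k. The tail Uⱼ₊₂ → ⋯ → B has sort resʲ⁺¹(S) and target i or o. This gives the first edge, and the induction hypothesis gives the rest.

Conversely, let the first edge S ⇝ S′ be witnessed by j. Take a type U of sort S′ with a chain of length k, and a type V of sort resʲ⁺¹(S) with target i or o. With variables α₁,…,αⱼ of the required sorts, α₁ → ⋯ → αⱼ → U → V has sort S and a chain of length k+1. ∎

**Theorem 2.** *The rank of a ZF theory is computable in polynomial space. If the theory has c classes, its rank is ω or less than 2ᶜ.*

*Proof.* If {`term`} reaches prop, the rank is ω. Otherwise, by (∗) and Lemma 8, it is the supremum of the lengths of paths from {`term`} to sorts that reach i. There are 2ᶜ sorts. A path with at least 2ᶜ edges repeats a sort and can be made arbitrarily long. This proves the bound.

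The relations "reaches" and ⇝ can be decided in polynomial space, since 2ᶜ iterations of res suffice. For k ≤ 2ᶜ, a path with at least k edges can be guessed one sort at a time, using a counter that stops at k. By Savitch's theorem its existence is decidable in polynomial space. Trying all k ≤ 2ᶜ determines the rank. ∎

### 7.2 Lower Bounds

Let 𝒜 = (Q, Q₀, δ, F) be a nondeterministic finite automaton over {0,1}. By adding a non-final sink state we may assume that Q₀ and all δ(q,a) are nonempty.

The ZF theory Θ_𝒜 has the pairwise incomparable classes `term`, `out`, and q, q′ for each q ∈ Q. Its type constructor signatures are:

> i :: `term`  o :: `out`  i :: q for q ∉ F
>
> `fun` :: (Q₀, {`out`}) `term`
>
> `fun` :: (δ(q,0), {q′}) q  `fun` :: (δ(q,1), {`out`}) q′  for q ∈ Q

The subclass order is trivial, so all sorts are normalized and the coregularity condition of [11] holds.

**Lemma 9.** *rank(Θ_𝒜) = sup ({0} ∪ {|w| + 1 | 𝒜 rejects w}).*

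*Proof.* No type of class `term` has target prop. Those with target i or o are i and the types U → o with U of sort Q₀.

For a nonempty S ⊆ Q, the types of sort S with target i or o are the type i, provided S ∩ F = ∅, and the types U₀ → U₁ → o where each Uₐ has sort δ(S,a).

Hence some type of class `term` has a chain of length k+1 iff δ(Q₀,w) ∩ F = ∅ for some word w of length k. Now apply (∗). ∎

**Theorem 3.**

1. *Every n ≤ ω is the rank of a ZF theory.*
2. *Deciding whether a ZF theory has rank 0 is PSPACE-complete. If ZF is consistent, so is deciding whether it is conservative.*
3. *For every m ≥ 1 there is a ZF theory with O(m) classes whose rank is finite and at least 2ᵐ.*

*Proof.* For (1), apply Lemma 9 to an automaton that rejects exactly the words of length less than n.

For (2), Θ_𝒜 has rank 0 iff 𝒜 accepts every word over {0,1}. This problem is PSPACE-complete [9]. Theorem 2 and Corollary 1 supply the rest.

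For (3), take a binary sequence x₁x₂… that satisfies a linear recurrence of order m over GF(2) and has least period 2ᵐ − 1. Such sequences exist for every m [7]. Let 𝒜 accept w iff one of the following holds:

- w differs from x in one of the first m positions;
- some m+1 consecutive letters of w violate the recurrence;
- x₁…xₘ occurs in w starting after the first position.

Each test needs O(m) states. The second guesses a position and then stores an offset and a parity bit. The words that pass neither of the first two tests are the prefixes of x. The block x₁…xₘ first reappears at position 2ᵐ. Hence the longest rejected word has length 2ᵐ + m − 2, and the rank is 2ᵐ + m − 1. ∎

### 7.3 Ground Types

The algorithm relies on the fact that type variables inhabit every sort. This also affects what is provable. Add to Isabelle/ZF a class e without instances, a class p with prop :: p, and the declaration `fun` :: ({e},{p}) `term`. If β is a variable of sort {e}, then β → prop has class `term`. So the rank is ω, although i is the only *ground* (variable-free) type in that class.

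Isabelle's kernel guards against empty sorts by recording sort hypotheses, whereas the calculus of [11] does not. We do not model that mechanism. However, Theorem 1 applies to the set G of ground types in Term(Θ), and rank(G,G) gives the exact strength of using (Quant) and (Reflect) at ground types only.

**Theorem 4.** *Deciding whether a ZF theory satisfies rank(G,G) = 0 is EXPTIME-complete.*

*Proof.* Truncate levels by identifying all finite positive ones. Five values remain, and the truncated level of U → V is determined by those of U and V. Consider the pairs (S,l) such that some ground type of sort S has truncated level l. There are at most 5·2ᶜ pairs, where c is the number of classes. A sort and a type constructor determine the sorts required of the arguments, and for constructors other than `fun` only their inhabitation matters. So these pairs can be computed as a least fixed point in exponential time. The answer is read off at S = {`term`}.

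For hardness we use Seidl's theorem [16] that emptiness of the intersection of finitely many deterministic top-down tree automata is EXPTIME-complete. Given such automata with disjoint state sets, extend Isabelle/ZF by a type constructor for each symbol and a class for each state, with trivial subclass order. A transition from q on κ to (q₁,…,qₖ) becomes κ :: ({q₁},…,{qₖ}) q. Determinism ensures that there is at most one signature for each κ and q.

Let S be the set of initial states. The ground types of sort S are exactly the trees accepted by all the automata. Add a class p, with prop :: p and `fun` :: (S,{p}) `term`. Then rank(G,G) is 0 if the intersection is empty, and ω otherwise. ∎

## 8 Future Work

Theorem 1 also bounds individual derivations: take K and E to be i together with the types at which the polymorphic axioms are actually used. It would be useful to formalize this and to let the checker of [11] report, for each first-order theorem of a ZF theory, a theory ZFₙ that proves it. The report would have to be propagated through previously proved lemmas, which the checker treats as axioms.

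Classes with their own axioms are outside our classification. Such axioms can prevent a type variable from denoting a one-point space.

Lemma 1 uses the descriptions available in set theory. For object logics without descriptions, such as Peano arithmetic, the right notion of level remains to be determined.

## A Appendix

The definable injection Nₖ → Nₖ₊₁ sends x to {x}. Pairing on N₀ is Kuratowski pairing. Given pairing on Nₖ, fix distinct a, b ∈ Nₖ and define, for X, Y ∈ Nₖ₊₁,

> ⟨X,Y⟩ = {⟨a,x⟩ | x ε X} ∪ {⟨b,y⟩ | y ε Y}.

These objects exist by comprehension. By extensionality, the maps are well defined and injective.
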